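# When Is a Simple Variant Selector Bayesian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple selector identifies the regular one among $b$ variants by scoring each observation separately. Ritter and Gallegos gave sufficient conditions for such a rule to coincide with the Bayesian selector. We give a necessary and sufficient condition for the existence of an optimal simple selector, valid for every Polish state space, joint distribution, and prior. If pairs of variants have densities and the prior is uniform, it reduces to the almost sure absence of cycles through strict preferences. We then treat Gaussian linear models with $b\ge3$, a positive analytic density of the regular variant, and irregular variants in uniformly random order. Provided the Bayesian selector uses two sites of different prior probability, an optimal simple selector exists exactly when the individual terms of the irregular variants in the log-density agree and the interactions have a transitive symmetry group. For nondegenerate, conditionally exchangeable normal variants, the covariance condition of Ritter and Gallegos is necessary under every prior.

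## 1. INTRODUCTION

This paper deals with the following identification problem. Among observations $x_1,\dots,x_b$, exactly one, the *regular variant*, stems from a given model. It occupies site $h$ with prior probability $q_h$, and we wish to find this site $H$. The Bayesian selector maximizes a posterior probability, which is a function of all observations. A *simple selector* maximizes $q_hf(x_h)$, where $f$ is the density of the regular variant with respect to some reference measure. When can this measure be chosen so that the two selectors agree?

The question is due to Ritter and Gallegos [9]. Their Theorems 3.4 and 3.6 give a positive answer if the observed vector $X$ satisfies

$$P[X\in d\mathbf x\mid H=h]=f(x_h)\,\nu(d\mathbf x),\qquad h\in1..b, \tag{1}$$

for some $\sigma$-finite measure $\nu$. Their criteria based on exchangeability, reversibility, and normal covariances all imply (1). They also give a weaker sufficient test for a prescribed reference measure, and a three-point model without an optimal simple selector. We know of no characterization of the models that have one.

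Theorem 3.4 below is such a characterization, in the full generality of [9]. Theorem 3.6 puts it in pointwise form when pairs of variants have densities. In Section 4 we show that, for $b\ge3$, positive analytic densities, and irregular variants in uniformly random order, (1) is necessary for almost every *active* prior. Here, active means that the Bayesian selector uses two sites of different prior probability. In Section 5 we remove the exceptional priors for Gaussian linear models and determine which of these models admit an optimal simple selector. We also prove the converse of [9, Corollary 4.5] for all priors.

Several of our tools have a history. On a finite space the problem is a system of difference inequalities, solved by the cycle conditions familiar from revealed preference and threshold representations [1, 8, 10]. Li et al. [6] recently discussed preference reversals as an obstruction to separate scoring. On infinite spaces cycle conditions do not suffice, cf. 2.5. We borrow least chain costs and maximally strict potentials from weak KAM theory; see Fathi and Siconolfi [4] and Zavidovique [11], who work with continuous data. Measurable potentials are built from chains in transport theory [2], and our wandering sets are modeled on Hopf's. Corollary 3.7 is a close relative of the theorem of Hladký, Máthé, Patel, and Pikhurko [5] that measurable partial orders on atomless probability spaces have measurable linear extensions almost everywhere. Our general criterion also accommodates singular distributions and unequal priors.

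*General notation.* $E$ is a Polish space, and all sets and functions are Borel. We write $1..b=\{1,\dots,b\}$, and $\mathbf x_{\hat h}$ is $\mathbf x\in E^b$ without its $h$th entry. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $\operatorname{sym}M=(M+M^\top)/2$.

## 2. SIMPLE SELECTORS AND POTENTIALS

### 2.1. The Statistical Model

We use the model of [9]. Let $Z=(Z_1,\dots,Z_b)$, $b\ge2$, be $E$-valued variants, $Z_1$ the regular one, and put $\lambda=P_{Z_1}$. We observe $X=(Z_{T(1)},\dots,Z_{T(b)})$, where the random permutation $T$ is independent of $Z$. Let $H=T^{-1}(1)$ and $q_h=P[H=h]>0$. The two selectors are

$$BS(\mathbf x)=\operatorname*{argmax}_h P[H=h\mid X=\mathbf x],\qquad SS^\rho(\mathbf x)=\operatorname*{argmax}_h q_hf(x_h),$$

where $\rho\gg\lambda$ is $\sigma$-finite and $f:E\to[0,\infty)$ is a version of $d\lambda/d\rho$. A simple selector is *optimal* if it equals $BS$, $P_X$-a.s.

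As in [9], $T$ is *regular* if $P[T=\pi]$ depends only on $\pi^{-1}(1)$. The vector $Z$ is *conditionally exchangeable* if its law is invariant under permutations of $Z_2,\dots,Z_b$.

### 2.2. Notation

By the Lebesgue decomposition, there is a set $E_0$ with $\lambda(E_0)=1$ on which all $P_{Z_i}$ are absolutely continuous with respect to $\lambda$. Since $P[H=h,X_h\notin E_0]=0$, the relation $h\in BS(X)$ implies $X_h\in E_0$ a.s.

A *comparison* is a triple $e=(\mathbf x,h,k)$ with $h\in BS(\mathbf x)$, $k\ne h$, and $x_h,x_k\in E_0$. It is *strict* if $k\notin BS(\mathbf x)$. Its start, end, and cost are

$$s(e)=x_h,\qquad t(e)=x_k,\qquad c(e)=\log(q_h/q_k).$$

Let $\mathcal E$ and $\mathcal E_+$ be the sets of all and of all strict comparisons. We equip $\mathcal E$ with the restriction $\mu$ of the product of $P_X$ and counting measure. The images of $\mu$ under $s$ and $t$ are absolutely continuous with respect to $\lambda$. We often omit the argument $e$.

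### 2.3. Definition: Potential

An *extended potential* is a function $u:E\to[-\infty,\infty]$ with $u(t)\le u(s)+c$, $\mu$-a.e. If $u$ is real-valued, we call it a *potential* and

$$\sigma_u=c+u(s)-u(t)$$

its *slack*. Extended potentials are stable under $\vee$, $\wedge$, addition of constants, pointwise limits, and changes on $\lambda$-null sets.

### 2.4. Lemma

*An optimal simple selector exists if and only if some potential $u$ has $\sigma_u>0$ a.e. on $\mathcal E_+$. One may then take $\rho=e^{-u}\lambda$ and $f=e^u1_{E_0}$.*

*Proof.* Given $u$, for a.a. $\mathbf x$ and all $h\in BS(\mathbf x)$ we have $q_hf(x_h)\ge q_kf(x_k)$ for all $k$, with strict inequality if $k\notin BS(\mathbf x)$. This is optimality. Conversely, the density $f$ of an optimal simple selector is positive $\lambda$-a.e., and $u=\log f$ has the required properties. ∎

### 2.5. Examples

In both examples $b=2$, the Bayesian selector never errs, and its comparisons form no cycle.

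*2.5.1. Rotation.* Let $Z_1$ be uniform on $\mathbb R/\mathbb Z$, let $Z_2=Z_1+\alpha$ with $\alpha$ irrational, and let $q_1=q_2$. Lemma 2.4 demands $u(x+\alpha)<u(x)$ a.e. Integrating $\arctan u$ shows that this is impossible.

*2.5.2. A dense order.* Let $E=\mathbb Q$ with the discrete topology. Suppose that $Z_1>Z_2$ a.s., that each pair $x>y$ has positive probability, and that $q_1>q_2$. We would need $u(x)-u(y)>\log(q_1/q_2)$ whenever $x>y$. Inserting many points between $0$ and $1$ shows that no real-valued $u$ does this.

## 3. NECESSARY AND SUFFICIENT CONDITIONS FOR OPTIMALITY

The examples exhibit two obstructions, recurrence and unbounded costs. We show that there are no others.

### 3.1. Notation and Conditions

A *chain* is a random vector $(e_1,\dots,e_n)$ of comparisons, $n\ge1$, such that each $e_i$ has a law absolutely continuous with respect to $\mu$, each $c(e_i)$ is a.s. constant, and $t(e_i)=s(e_{i+1})$ a.s. It starts at $s(e_1)$, ends at $t(e_n)$, and costs $\sum_i c(e_i)$. Statements on the position of a chain are meant almost surely. Reweighting its law by a probability density yields a chain of the same cost.

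A set $A\subseteq\mathcal E$ is *wandering* with margin $\delta>0$ if every chain with $n\ge2$ and $e_1,e_n\in A$ satisfies $c(e_1)+\dots+c(e_{n-1})\ge\delta$. For a uniform prior, this says that no chain returns to $A$. Our conditions are the following.

$(\mathcal B)$ There are sets $K_1\subseteq K_2\subseteq\cdots$ with $\lambda(K_n)\to1$ such that, for each $n$, the costs of the chains starting and ending in $K_n$ are bounded below.

$(\mathcal W)$ Up to a null set, $\mathcal E_+$ is a countable union of wandering sets.

### 3.2. Lemma

*For each $A\subseteq\mathcal E$ there is an extended potential $v_A$ with the following properties.*

(a) *$v_A(t)\le c$ a.e. on $A$.*

(b) *If all chains with $e_1\in A$ that end in $K$ cost at least $a$, then $v_A\ge a$ a.e. on $K$.*

(c) *If $A$ is wandering with margin $\delta$, then $v_A(s)\ge\delta$ a.e. on $A$.*

*Proof.* Let $a$ range over the countably many finite sums of values of $c$. Consider the sets $\{d\eta/d\lambda>0\}$, where $\eta$ is the law of the end of a chain with $e_1\in A$ and cost $a$. Let $R_a$ be their essential union, i.e., a countable union of them that contains each of them up to a null set. Put

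$$v_A(y)=\inf\{a: y\in R_a\},\qquad\inf\emptyset=\infty.$$

We first prove an extension property.

(∗) If $c$ is constant on $B\subseteq\mathcal E$ and $\mu(B\cap s^{-1}R_a)>0$, then there is a chain $(e_1,\dots,e_{n+1})$ with $e_1\in A$, $e_{n+1}\in B$, and $\sum_{i\le n}c(e_i)=a$.

Indeed, let $e$ have law $\mu(\cdot\cap B)/\mu(B)$. One of the laws $\eta$ defining $R_a$ is not singular to the law of $s(e)$. Reweight the corresponding chain and $e$ so that the end of the former and the start of the latter have the same law. Then couple them, conditionally independently given this common point. This proves (∗).

If $v_A$ were not an extended potential, there would be numbers $a,\gamma$ and a set $B$ of positive measure on which $c=\gamma$, $s\in R_a$, and $t\notin R_{a+\gamma}$. By (∗), some chain with $e_1\in A$ and cost $a+\gamma$ would end outside $R_{a+\gamma}$, which is impossible.

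Chains of length one give (a). If $\lambda(K\cap R_{a'})>0$, a chain of cost $a'$ can be conditioned to end in $K$; this gives (b). Part (c) follows from (∗) applied to the sets $A\cap\{c=\gamma\}$. ∎

### 3.3. Lemma

(a) *Let $K_n$ increase with $\lambda(K_n)\to1$. If, for each $n$, some extended potential $w_n$ is essentially bounded on $K_n$, then a potential exists.*

(b) *If a potential exists, then there is one, $u_*$, such that every potential has slack zero a.e. on $\mathcal N=\{\sigma_{u_*}=0\}$.*

*Proof.* (a) Define $u_1=w_1$ and

$$u_{n+1}=\bigl(u_n\vee(w_{n+1}-C_n)\bigr)\wedge(w_{n+1}+C_n).$$

This extended potential is essentially bounded on $K_{n+1}$ and, for a large constant $C_n$, equals $u_n$ a.e. on $K_n$. Hence the sequence has a finite limit a.e.

(b) We adapt the averaging argument of [11, Lemma 1.9]. Choose potentials $u_n$ that maximize $\mu(\bigcup_n\{\sigma_{u_n}>0\})$ among all sequences of potentials. By the Borel–Cantelli lemma, there are weights $\alpha_n>0$ of sum one with $\sum\alpha_n|u_n|<\infty$ a.e. The potential $u_*=\sum\alpha_nu_n$ has slack $\sum\alpha_n\sigma_{u_n}$, and maximality gives the claim. ∎

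### 3.4. Theorem

*In the model 2.1, an optimal simple selector exists if and only if $(\mathcal B)$ and $(\mathcal W)$ hold. In this case, $f=e^{u_*}1_{E_0}$ defines one.*

*Proof.* Let $u$ be as in Lemma 2.4. Along every chain,

$$\sum_{i=1}^m c(e_i)=\sum_{i=1}^m\sigma_u(e_i)+u(t(e_m))-u(s(e_1)). \tag{2}$$

This yields $(\mathcal B)$ with $K_n=\{|u|\le n\}$. It also shows that

$$\mathcal E_+\cap\{\sigma_u\ge2\delta,\ j\delta\le u(s)<(j+1)\delta\}$$

is wandering with margin $\delta$. Letting $j\in\mathbb Z$ and $1/\delta\in\mathbb N$, we obtain $(\mathcal W)$.

Conversely, assume $(\mathcal B)$ and let $A=s^{-1}K_n$. Put $w_n=v_A\wedge0$ on $K_n$ and $w_n=v_A$ elsewhere. By 3.2(a),

$$w_n(t)\le v_A(t)\le w_n(s)+c\quad\text{a.e.},$$

and $w_n$ is essentially bounded on $K_n$ by 3.2(b). Lemma 3.3 now provides $u_*$.

By $(\mathcal W)$ and Lemma 2.4, it remains to show that every wandering set $A\subseteq\mathcal N$ is null. Let $\delta$ be its margin and put $g=v_A-u_*$. By 3.2(a),(c), we have a.e. on $A$

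$$g(t)\le-u_*(s),\qquad g(s)\ge\delta-u_*(s).$$

The potential $(v_A\vee(u_*-C))\wedge(u_*+C)$ is the sum of $u_*$ and the truncation of $g$ to $[-C,C]$. Its slack is therefore at least $\delta$ a.e. on $A\cap\{|u_*(s)|\le C-\delta\}$. By 3.3(b), this set is null for every $C$. ∎

### 3.5. Notation

Call the model *dominated* if, for some $\sigma$-finite $\kappa$, all pairs $(Z_i,Z_j)$, $i\ne j$, have densities with respect to $\kappa\otimes\kappa$. The image of $\mu$ under $(s,t)$ is then absolutely continuous with respect to $\lambda\otimes\lambda$, because $s$ and $t$ lie a.e. in $\{d\lambda/d\kappa>0\}$.

Let $\phi_1(x,y)$ be the least value $\gamma$ of $c$ for which the image of $\mu|_{\{c=\gamma\}}$ has positive density at $(x,y)$, and let $\phi_1(x,y)=\infty$ if there is none. Define

$$\phi_n(z_0,z_n)=\operatorname*{ess\,inf}_{z_1,\dots,z_{n-1}}\sum_{i=1}^n\phi_1(z_{i-1},z_i),\qquad\phi=\inf_{n\ge1}\phi_n,$$

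the essential infimum referring to $\lambda^{\otimes(n-1)}$. By Fubini's theorem, we have for $\mu\otimes\lambda$-a.a. $(e,z)$

$$\phi(s,t)\le c,\qquad\phi(z,t)\le\phi(z,s)+c,\qquad\phi(s,z)\le c+\phi(t,z). \tag{3}$$

Moreover, every potential $u$ satisfies

$$\phi(x,y)\ge u(y)-u(x)\quad\lambda\otimes\lambda\text{-a.e.} \tag{4}$$

### 3.6. Theorem

*A dominated model has an optimal simple selector if and only if*

(i) *$\phi(x,y)\ge-a(x)-a(y)$ a.e. for some function $a:E\to\mathbb R$, and*

(ii) *$c+\phi(t,s)>0$ a.e. on $\mathcal E_+$.*

*Proof.* Necessity follows from Lemma 2.4 and (4).

Assume (i), and put $K_n=\{a\le n\}$ and $v(y)=\operatorname{ess\,inf}_{z\in K_n}\phi(z,y)$. By (3), $v$ is an extended potential with $v(t)\le c$ a.e. on $s^{-1}K_n$. Also, $v\ge-2n$ a.e. on $K_n$. Replacing $v$ with $v\wedge0$ on $K_n$, we obtain $u_*$ and $\mathcal N$ from Lemma 3.3 as before. In view of (ii), it suffices to prove

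$$c+\phi(t,s)=0\quad\text{a.e. on }\mathcal N. \tag{5}$$

Let $\psi(x,y)=1\wedge(\phi(x,y)+u_*(x)-u_*(y))$. By (4), we may assume $0\le\psi\le1$. For a.a. $z$, the functions

$$u_*+\psi(z,\cdot)=(u_*+1)\wedge(u_*(z)+\phi(z,\cdot)),$$
$$u_*-\psi(\cdot,z)=(u_*-1)\vee(u_*(z)-\phi(\cdot,z))$$

are potentials by (3). Hence 3.3(b) yields

$$\psi(z,s)=\psi(z,t),\qquad\psi(s,z)=\psi(t,z)\qquad\text{for a.a. }(e,z)\in\mathcal N\times E. \tag{6}$$

Consider the measurable map $\Psi:y\mapsto\psi(\cdot,y)$ into the separable space $L^1(\lambda)$. Let $C_1,C_2,\dots$ be its fibers of positive measure and $g_1,g_2,\dots$ its values there. By Fubini's theorem, the set $\{(x,y):\Psi(x)=\Psi(y)\}$ equals $\bigcup_iC_i\times C_i$ up to a $\lambda\otimes\lambda$-null set. So domination and the first equality in (6) imply that, for a.a. $e\in\mathcal N$, both $s$ and $t$ lie in one $C_i$.

Now $\psi(x,y)=g_i(x)$ a.e. on $E\times C_i$. The second equality in (6), with $z\in C_i$, gives $g_i(s)=g_i(t)$. Using domination again, we find a.e. on $\mathcal N$

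$$\psi(t,s)=g_i(t)=g_i(s)=\psi(s,t)=0,$$

the last step because $\phi(s,t)\le c=u_*(t)-u_*(s)$. This is (5). ∎

For a uniform prior, $c=0$ and $\phi$ takes only the values $0$ and $\infty$. The equality $\phi(t,s)=0$ means that the comparison can be completed to a cycle, either directly or through a non-null set of intermediate points.

### 3.7. Corollary

*A dominated model with uniform prior has an optimal simple selector if and only if almost no strict comparison can be completed to a cycle.* ∎

### 3.8. Remarks

(a) Example 2.5.1 satisfies $(\mathcal B)$ but not $(\mathcal W)$, and Example 2.5.2 satisfies $(\mathcal W)$ but not $(\mathcal B)$. Thus neither condition is redundant. The same examples show that neither hypothesis of Corollary 3.7 can be dropped.

(b) Under (1), the slack of $u=\log f$ is the logarithm of the posterior odds of $h$ against $k$. So (1) implies $(\mathcal B)$ and $(\mathcal W)$ by (2).

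## 4. VARIANTS WITH ANALYTIC DENSITIES

We next ask how far optimality can extend beyond (1) in smooth models.

### 4.1. Notation and Remarks

In this section, $E=\mathbb R^d$, $b\ge3$, $T$ is regular, and $Z$ has a strictly positive, real-analytic density. The density of $X$ given $H=h$ is then

$$F_h(\mathbf x)=F(x_h;\mathbf x_{\hat h}),$$

where $F$ is positive, analytic, symmetric in its last $b-1$ arguments, and independent of the prior. We have $BS=\operatorname{argmax}_hq_hF_h$. We write $\mathbf x=(x,y,\mathbf z)$ with $\mathbf z=(x_3,\dots,x_b)$.

The prior is *active* if there are sites $h,k$ with $q_h\ne q_k$, each of which belongs to $BS(X)$ with positive probability. Unless all $F_h$ coincide, each of them is the unique largest on some open set. All nonuniform priors near the uniform one are then active.

We use the following standard fact [3, Sections 2 and 7]. The zero set of a nonzero analytic function on $\mathbb R^n$ is a locally finite union of analytic submanifolds of dimension less than $n$. Off a closed subset of dimension at most $n-2$, it is an analytic hypersurface. Such a closed subset does not disconnect $\mathbb R^n$.

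### 4.2. Lemma

*If the prior is active and an optimal simple selector exists, then there are a ratio $r=q_h/q_k\ne1$ and a nonempty, connected analytic hypersurface $\Sigma\subseteq\mathbb R^{2d}$, not necessarily closed, such that*

$$F_2(x,y,\mathbf z)=rF_1(x,y,\mathbf z)\quad\text{for all }(x,y)\in\Sigma\text{ and all }\mathbf z. \tag{7}$$

*Proof.* If $q_hF_h\equiv q_kF_k$ for some $h\ne k$, integration gives $q_h=q_k$. Then $F$ is symmetric and the prior is not active. Hence $\prod_{h<k}(q_hF_h-q_kF_k)$ does not vanish identically. Off its zero set $\mathcal Z$, the selector $BS$ is single-valued and locally constant.

Suppose that $q_{BS}$ had equal values on both sides of $\mathcal Z$ near each hypersurface point. It would extend to a locally constant function on a connected set of full measure, contradicting activity. So there is an open set $O$ which the hypersurface $\mathcal Z\cap O$ divides into two sides $O_h$ and $O_k$, where $BS$ equals $h$ and $k$, respectively, and $q_h\ne q_k$.

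Choose a product neighborhood $U\times V\subseteq O$ of a point of $\mathcal Z$, with $U$ in the coordinates $p=(x_h,x_k)$. Optimality implies that, a.e. on $U\times V$, the choice between $h$ and $k$ depends only on $p$. Since $O_h$ and $O_k$ are open, Fubini's theorem shows that no fiber $\{p\}\times V$ meets both. If a fiber met $\mathcal Z$ and one side, some nearby fiber would meet both sides. Thus

$$\mathcal Z\cap(U\times V)=\Sigma'\times V,$$

where $\Sigma'$ is an analytic hypersurface in $U$. On this set $q_hF_h=q_kF_k$ by continuity, and analyticity extends the equality from $V$ to all values of the remaining coordinates. Take a component of $\Sigma'$ and rename the sites. ∎

### 4.3. Theorem

*Fix the law of $Z$ as in 4.1. If (1) holds, one reference measure is optimal for all priors. If (1) fails, there is a countable set $\Lambda\not\ni1$ such that every active prior admitting an optimal simple selector has some ratio $q_h/q_k$ in $\Lambda$. In particular, these priors form a Lebesgue null set.*

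*Proof.* The first claim is Bayes' formula, as in [9].

Put $L=\log(F_2/F_1)$ and suppose that $L$ does not depend on $\mathbf z$. By symmetry, $\log(F_k/F_h)=L(x_h,x_k)$ for all $h\ne k$. Since $b\ge3$, we get $L(x,y)+L(y,z)=L(x,z)$. As in Luce's choice theory [7], it follows that $L(x,y)=u(y)-u(x)$ with $u=L(0,\cdot)$. Then $F_h(\mathbf x)e^{-u(x_h)}$ does not depend on $h$, which is (1).

If (1) fails, some function $L(\cdot,\mathbf z)-L(\cdot,\mathbf z')$ on $\mathbb R^{2d}$ is therefore nonzero. Its zero set has $\sigma$-finite $(2d-1)$-dimensional Hausdorff measure and contains every hypersurface satisfying (7). Hypersurfaces belonging to different $r$ are disjoint, so only countably many $r$ occur. ∎

The Gaussian case requires two more properties of $\Sigma$.

### 4.4. Lemma

*Let $\Sigma$ be as in Lemma 4.2.*

(a) *Any hyperplane containing $\Sigma$ has the form $\{\ell^\top(y-x)=1\}$.*

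(b) *A polynomial $P(x,y)=-P(y,x)$ of degree at most two that vanishes on $\Sigma$ is zero.*

*Proof.* On the diagonal $x=y$ we have $F_1=F_2>0$, so (7) fails there. By analytic continuation, no line with a segment in $\Sigma$ meets the diagonal. A hyperplane containing $\Sigma$ therefore misses the diagonal, which is (a).

In (b), put $v=y-x$ and $w=x+y$. Since $P$ is odd in $v$, it has the form $v^\top(Mw+m)$. If $P\ne0$, its critical set is empty or has codimension at least two. So $\Sigma$ contains a noncritical point $(w,v)$, near which it coincides with $\{P=0\}$. The line $\theta\mapsto(w,\theta v)$ then has a segment in $\Sigma$ and meets the diagonal, a contradiction. ∎

## 5. THE GAUSSIAN LINEAR MODEL

### 5.1. Notation

Let $Z_1$ have a strictly positive analytic density on $\mathbb R^d$, and let

$$(Z_2,\dots,Z_b)=\mathbf a+\mathbf SZ_1+\varepsilon,$$

where $\varepsilon\sim N(0,\mathbf V)$ is independent of $Z_1$ and $\mathbf V$ is positive definite. This includes all nondegenerate normal vectors $Z$. The log-density of $Z$ is

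$$\sum_iQ_i(z_i)+\sum_{i<j}z_i^\top A_{ij}z_j,\qquad A_{ji}=A_{ij}^\top.$$

Here $Q_1$ is analytic, and $Q_i(x)=x^\top B_ix+m_i^\top x$ with symmetric $B_i$ for $i\ge2$. In block notation, $A_{i1}=(\mathbf V^{-1}\mathbf S)_i$ and $A_{ij}=-(\mathbf V^{-1})_{ij}$ for distinct $i,j\ge2$. Given $T=\pi$, the log-density of $X$ is

$$Q^\pi(\mathbf x)=\sum_hQ_{\pi h}(x_h)+I^\pi(\mathbf x),\qquad I^\pi(\mathbf x)=\sum_{h<k}x_h^\top A_{\pi h,\pi k}x_k.$$

Let $\Gamma$ be the group of permutations $\gamma$ with $A_{\gamma i,\gamma j}=A_{ij}$ for all $i\ne j$. We consider the condition

$(\mathcal G)$ $\ Q_2=\dots=Q_b$, and $\Gamma$ acts transitively on $1..b$.

### 5.2. Theorem

*In the model 5.1, assume that*

(a) *$b\ge3$, $T$ is regular, and the prior is active; or*

(b) *$Z$ is normal and conditionally exchangeable, $b\ge2$ and $T$ being arbitrary.*

*Then an optimal simple selector exists if and only if $(\mathcal G)$ holds. In this case, $f=\exp(Q_1-Q_2)$ defines one.*

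*Proof.* In both cases, the density $F_h$ of $X$ given $H=h$ equals $\sum_{\pi h=1}e^{Q^\pi}/(b-1)!$.

*Sufficiency.* We have $I^{\gamma\pi}=I^\pi$ for $\gamma\in\Gamma$. By transitivity, $\sum_{\pi h=i}e^{I^\pi}$ does not depend on $i$, so it equals $b^{-1}\sum_\pi e^{I^\pi}$. Hence $F_h(\mathbf x)/f(x_h)$ does not depend on $h$, and (1) holds.

*Necessity in Case* (a). Take $\Sigma$ and $r$ from Lemma 4.2. By 4.4(a), there is $\ell\ne0$ such that every affine map $\mathbb R^{2d}\to\mathbb R^d$ vanishing on $\Sigma$ has the form

$$(x,y)\mapsto(\ell^\top(y-x)-1)\,\delta,\qquad\delta\in\mathbb R^d. \tag{8}$$

(If $\Sigma$ lies in no hyperplane, $\ell$ is arbitrary and $\delta=0$.)

*Step 1: Matching terms.* Call $\pi$ of the first kind if $\pi1=1$ and of the second kind if $\pi2=1$. Call two such permutations equivalent if $Q^\pi-Q^{\pi'}$ is independent of $\mathbf z$ for every $(x,y)\in\Sigma$. For an inequivalent pair, this independence occurs only on a proper analytic, hence nowhere dense, subset of $\Sigma$.

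Exponentials of polynomials in $\mathbf z$ with nonconstant pairwise differences are linearly independent. Therefore (7) splits over the equivalence classes $\mathcal K$:

$$\sum_{\pi'\in\mathcal K,\ \pi'2=1}e^{Q^{\pi'}(x,y,0)}=r\sum_{\pi\in\mathcal K,\ \pi1=1}e^{Q^\pi(x,y,0)}. \tag{9}$$

This holds on a dense subset of $\Sigma$ and so, by continuity, on $\Sigma$. In particular, every class contains both kinds.

If $\pi$ and $\pi'$ are equivalent and of the first and second kind, respectively, we call $j'=\pi'1$ a *partner* of $j=\pi2$. Every $j\ge2$ has a partner. Compare the coefficients of $\mathbf z$ in $Q^\pi$ and $Q^{\pi'}$, using (8) for the linear ones. For distinct $h,k\ge3$ and $\delta_h=m_{\pi h}-m_{\pi'h}$, we obtain

$$B_{\pi h}=B_{\pi'h},\qquad A_{\pi h,\pi k}=A_{\pi'h,\pi'k}, \tag{10}$$

$$A_{\pi'h,1}-A_{\pi h,j}=\delta_h\ell^\top=A_{\pi h,1}-A_{\pi'h,j'}. \tag{11}$$

*Step 2: Invariants of partners.* Put $D_i=\sum_{k\ne i}A_{ki}$, $N_i=D_i-D_1$, and $\Delta=\sum_{h\ge3}\delta_h=m_{j'}-m_j$. Summing (10) and (11) over their indices gives $B_j=B_{j'}$ and

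$$\operatorname{sym}(N_j-A_{1j})=\operatorname{sym}(N_{j'}-A_{1j'}), \tag{12}$$

$$A_{1j}-A_{j'1}-N_j=\Delta\ell^\top=A_{1j'}-A_{j1}-N_{j'}. \tag{13}$$

For (12), note that the sum of all $A_{ik}$ with distinct $i,k\notin\{1,j\}$ is $\sum_iD_i-2\operatorname{sym}(D_1+D_j-A_{1j})$.

Equations (12) and (13) imply $\operatorname{sym}A_{1j}=\operatorname{sym}A_{1j'}$, and then

$$\operatorname{sym}N_j=\operatorname{sym}N_{j'}=-\operatorname{sym}(\Delta\ell^\top).$$

The map $\Delta\mapsto\operatorname{sym}(\Delta\ell^\top)$ is injective. Along a sequence $j,j',j'',\dots$ of successive partners, the vectors $m_j,m_{j'},\dots$ thus form an arithmetic progression with increment $\Delta$. As they take finitely many values, $\Delta=0$. Consequently, all partners satisfy

$$Q_{j'}=Q_j,\qquad N_{j'}=N_j=-N_j^\top,\qquad A_{j'1}=A_{1j}-N_j. \tag{14}$$

*Step 3: Equality of the $Q_j$.* Define the type of $j\ge2$ as $(Q_j,N_j,A_{1j})$. By (14), each partner of an index of type $\tau=(Q,N,A)$ has type $\tau^*=(Q,N,A^\top+N)$, and $\tau^{**}=\tau$. Let $n(\tau)$ be the number of indices of type $\tau$.

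Fix $j$, of type $\tau$. The permutations of the first kind with $\pi2$ of type $\tau$, together with those of the second kind with $\pi'1$ of type $\tau^*$, form a union of classes. Summing (9) over these classes gives

$$n(\tau^*)e^{P_j}=r\,n(\tau)\quad\text{on }\Sigma,$$

where

$$P_j(x,y)=(Q_1-Q_j)(y)-(Q_1-Q_j)(x)-x^\top N_jy.$$

Since $P_{j'}=P_j$, the same argument for $j'$ gives $n(\tau)e^{P_j}=r\,n(\tau^*)$. Hence $P_j=\log r$ on $\Sigma$ for every $j\ge2$.

Each difference $P_j-P_k$ is an antisymmetric polynomial of degree at most two, and it vanishes by 4.4(b). Thus $Q_2=\dots=Q_b$ and $N_2=\dots=N_b=:N$.

*Step 4: Transitivity.* All $\delta_h$ are now zero. By (10) and (11), $A_{\pi h,\pi k}=A_{\pi'h,\pi'k}$ whenever $\{h,k\}\ne\{1,2\}$. Both arrays are rearrangements of $(A_{ik})_{i\ne k}$, so $A_{j'1}\in\{A_{1j},A_{j1}\}$.

Suppose $N\ne0$. Then (14) forces $A_{1j}-A_{j1}=N$ for all $j\ge2$, whence $D_1-D_1^\top=-(b-1)N$. The matrix $\sum_iD_i=bD_1+(b-1)N$ is symmetric, so

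$$0=b(D_1-D_1^\top)+2(b-1)N=(b-1)(2-b)N.$$

This contradicts $b\ge3$. Hence $N=0$ and $A_{j'1}=A_{1j}$. Therefore $\pi'\pi^{-1}$ belongs to $\Gamma$, and it maps $j$ to $1$. Since $j$ was arbitrary, $(\mathcal G)$ holds.

*Necessity in Case* (b). Here $Q_2=\dots=Q_b$, $A_{1j}=A$, and $A_{jk}=C=C^\top$ for distinct $j,k\ge2$; put $C=0$ if $b=2$. With $u=Q_1-Q_2$ and $R=A-C$, we have, up to a term independent of $h$,

$$\log F_h(\mathbf x)=u(x_h)+x_h^\top R\sum_{k\ne h}x_k.$$

It suffices to show that $R=0$ if $b\ge3$ and that $R=R^\top$ if $b=2$.

We first dispose of null sets, using the everywhere defined version $BS=\operatorname{argmax}_hq_hF_h$. Let $f$ define an optimal simple selector and let $\Pi\subseteq\mathbb R^d$ be finite. For each $p\in\Pi$ and each site $h$, draw independently a uniform point $\zeta_{p,h}$ from a small ball around $p$. Put $v(p,h)=q_hf(\zeta_{p,h})$. By continuity, $BS(\mathbf x')\subseteq BS(\mathbf x)$ for $\mathbf x'$ near $\mathbf x$. Hence, almost surely,

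$$\operatorname*{argmax}_hv(p_h,h)\subseteq BS(p_1,\dots,p_b)\quad\text{for all }(p_1,\dots,p_b)\in\Pi^b. \tag{15}$$

Let $u_0$ be the homogeneous quadratic part of $u$, and put

$$G(x,y)=u_0(x)-u_0(y)+(b-1)x^\top Ry-y^\top Rx-(b-2)y^\top Ry.$$

Place $\theta x$ at any one site and $\theta y$ at all others. For large $\theta$, the single site is the only Bayesian choice if $G(x,y)>0$, and it is not a Bayesian choice if $G(x,y)<0$. We absorb $\theta$ in the points below.

Suppose that $G(\xi,-\xi)=G(-\xi,\xi)=-2(b-2)\xi^\top R\xi$ is nonzero for some $\xi$, and take $\Pi=\{\pm\xi\}$. If it is positive, (15) gives the contradiction $v(\xi,1)>v(-\xi,2)>v(\xi,1)$. If it is negative, let $(p,h)$ maximize $v$. Placing $p$ at $h$ and $-p$ elsewhere contradicts (15).

Thus $b=2$ or $R$ is skew. In both cases,

$$G(x,y)=u_0(x)-u_0(y)+x^\top My,\qquad M=\tfrac b2(R-R^\top).$$

If $M\ne0$, choose a plane on which this skew form is nonzero. The plane contains independent vectors $\xi,\eta$ with $u_0(\xi)=u_0(\eta)$: either $u_0$ vanishes on it, or we rescale two vectors at which $u_0$ has the same nonzero sign. Order them so that $\xi^\top M\eta>0$. Then $G$ is positive at $(\xi,\eta)$, $(\eta,-\xi)$, $(-\xi,-\eta)$, and $(-\eta,\xi)$. With $\Pi=\{\pm\xi,\pm\eta\}$, (15) yields

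$$v(\xi,1)>v(\eta,2)>v(-\xi,1)>v(-\eta,2)>v(\xi,1).$$

This contradiction shows $M=0$ and completes the proof. ∎

### 5.3. Corollary

*Let $Z$ be nondegenerate normal and conditionally exchangeable. Put $S=\operatorname{Cov}(Z_2,Z_1)(\operatorname{Var}Z_1)^{-1}$, $V=\operatorname{Var}[Z_2\mid Z_1]$ and, if $b\ge3$, $U=\operatorname{Cov}[Z_2,Z_3\mid Z_1]$. For any prior, an optimal simple selector exists if and only if*

$$SV\text{ is symmetric}\quad(b=2),\qquad U=S(V-U)\quad(b\ge3).$$

*Thus the sufficient covariance condition of* [9, Corollary 4.5] *is necessary.*

*Proof.* For $b=2$, the criterion just proved is symmetry of $V^{-1}S$, i.e., of $SV$. For $b\ge3$ it is $A=C$. With $J=V+(b-2)U$, block inversion of $\mathbf V$ gives

$$A^\top=J^{-1}S,\qquad C=J^{-1}U(V-U)^{-1}.$$

Since $C$ is symmetric, the claim follows. ∎

### 5.4. Discussion

(a) Condition $(\mathcal G)$ covers models outside the exchangeable class of [9, Section 4]. An example is $d=1$, $b=4$, $Q_2=Q_3=Q_4$, with equal interactions along the edges of a square and none along its diagonals. Sufficiency of $(\mathcal G)$ could also be derived from [9, Corollary 3.9]. The main content of Theorem 5.2 is that, under its hypotheses, no other model qualifies, whatever reference measure is used.

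(b) Activity cannot be omitted from 5.2(a). Let $Z_1,Z_2\sim N(0,1)$ and $Z_3\sim N(1,1)$ be independent, and let $T$ be uniform. Up to a common factor, $F_h=\sum_{k\ne h}e^{x_k}$. So $BS$ chooses the smallest observation and is simple, although $(\mathcal G)$ fails. For Gaussian linear models outside Cases (a) and (b) we give no algebraic classification; Theorem 3.6 still applies to them.

(c) Theorem 4.3 needs $b\ge3$. Let $b=2$ and let $Z$ have density proportional to $\exp(-x^2-y^2+\operatorname{arsinh}(x-y))$. Then (1) fails. With $\theta=\log(q_2/q_1)$, the Bayesian selector prefers site 1 exactly when $x_1-x_2>\sinh(\theta/2)$. Hence every prior admits an optimal simple selector, namely $f(x)=e^{\beta x}$ with $\beta=\theta/\sinh(\theta/2)$, or $\beta=2$ if $\theta=0$.
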